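# FIRST PASSAGE MEAN-VARIANCE OPTIMALITY FOR SEMI-MARKOV DECISION PROCESSES OVER HISTORY-DEPENDENT POLICIES

Claude

*Autonomous unpublished manuscript*

We minimize, subject to a prescribed mean, the variance of the reward that a semi-Markov decision process in Borel spaces collects before it hits a target set. Huang and Huang solved this problem among deterministic stationary policies. Under growth and continuity-compactness conditions weaker than theirs, we solve it among all randomized history-dependent policies and for every attainable mean. We obtain an optimality equation, an optimal policy that tosses at most one coin, and an iteration whose geometric error bound is uniform in the mean. We then prove that an irreducible stationary policy is strictly suboptimal at every initial state, unless its mean is almost everywhere extremal or its rewards telescope. Finally, let the target set be empty and the discount rate be scaled by a small $\varepsilon$. Under boundedness, sojourn time and drift conditions, the minimal variance is at most $e^{-\kappa/\varepsilon}$ on a range of intermediate means, whereas the stationary optimum can be of order $1/\varepsilon$.

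*Keywords:* semi-Markov decision processes, first passage time, history-dependent policy, minimal variance, optimality equation

*Classification:* 90C40, 60K15

## 1. INTRODUCTION

The problem of Markowitz [16] asks for the least variance compatible with a given expected return. In a dynamic system, a controller who remembers the reward earned so far can offset early luck by later decisions. The answer therefore depends on which policies are admitted.

For Markov decision processes (MDPs), one line of work keeps to policies that ignore past rewards. See [14, 19, 21] for discrete-time MDPs (DTMDPs), [7, 8] for continuous-time MDPs (CTMDPs), and [10, 11] for semi-Markov decision processes (SMDPs). Our starting point is Theorem 3.9 of Huang and Huang [10] on the first passage mean-variance (FPMV) problem for SMDPs in Borel spaces. It finds the least variance among the deterministic stationary policies whose mean equals a given function $g$ at every state. It does not say whether another policy with mean $g$ does better. Xia [21, Section 5] raises this question of the optimality of stationary policies for finite discounted DTMDPs.

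A second line admits memory in more special models. Mannor and Tsitsiklis [15] treat finite MDPs with a finite horizon, and show by examples that memory and randomization can help. Variance-penalized criteria are studied in [22] for a finite horizon, and in [17] for finite undiscounted first passage models with nonnegative integer rewards. For infinite horizons, [1, 2] optimize an increasing utility of a bounded discounted cost, with no constraint on the mean. We know of no solution of the FPMV problem over all policies in Borel spaces.

This paper gives such a solution and compares it with the stationary one.

- Under Assumptions 3.1 and 3.2, which follow from the hypotheses of [10], Theorem 3.9 solves the problem over all policies for every attainable mean. The undiscounted case is allowed. The optimality equation and existence theorem of [10] are recovered as a special case.
- Under the same assumptions, Theorem 3.11 shows that an irreducible stationary policy is strictly suboptimal at every state, apart from three explicit exceptions. This answers Xia's question for irreducible models, and it applies to the Borel example of [10].
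- For an empty target set and under Assumption 3.13, Theorem 3.14 shows that the minimal variance at intermediate means is exponentially small as the discount rate vanishes. Proposition 4.4 shows that this order is sharp.

Several tools are borrowed. Replacing the variance by a squared distance to a target is the embedding idea of Li and Ng [13]; see also [22]. Carrying the remaining target as a state variable is familiar from [1, 20]. Mixing two deterministic policies to meet one constraint is standard for constrained MDPs [5]. Further debts are noted where they arise.

Section 2 describes the model, and Section 3 proves the main results. Section 4 gives two examples, Section 5 specializes to DTMDPs and CTMDPs, and Section 6 concludes.

## 2. THE CONTROL MODEL

The model is
$$\{E,\ B,\ (A(x)\subset A,\ x\in B^c),\ Q(\cdot,\cdot|x,a),\ r(x,a),\ \alpha(x,a)\}.$$
The state space $E$ and the action space $A$ are Borel spaces. The target set $B\ne E$ is Borel and may be empty. The sets $A(x)$ are nonempty, and $K:=\{(x,a):x\in B^c,\ a\in A(x)\}$ is Borel. The stochastic kernel $Q(\mathrm d\theta,\mathrm dy|x,a)$ is the joint law of the sojourn time $\theta\in[0,\infty)$ and the next state $y$. We write $Q(t,S|x,a)$ for the mass of $[0,t]\times S$. The reward rate $r$ and the discount rate $\alpha\ge0$ are real Borel functions on $K$.

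Expectation and variance under $Q(\cdot,\cdot|x,a)$ are denoted by $\mathbb E_{x,a}$ and $\operatorname{Var}_{x,a}$. The reward and the discount of one transition are
$$R:=r(x,a)\int_0^\theta e^{-\alpha(x,a)s}\,\mathrm ds,\qquad \beta:=e^{-\alpha(x,a)\theta}\,\mathbf 1_{B^c}(y).$$

Let $J_n$, $A_n$ and $\Theta_{n+1}$ be the successive states, actions and sojourn times, and let $T_n:=\Theta_1+\dots+\Theta_n$. The process stops on entering $B$.

**Definition 2.1.** A *policy* $\pi$ is a sequence of Borel stochastic kernels which choose $A_n\in A(J_n)$ given $(\xi,J_0,A_0,\Theta_1,\dots,\Theta_n,J_n)$. Here $\xi$ is a uniform random number drawn at time $0$. These variables generate a σ-field $\mathcal F_n$. A policy is *stationary* if $A_n$ is always drawn from a fixed kernel $\gamma(\cdot|J_n)$. The set of deterministic stationary policies is denoted by $F$.

Write $\mathbb P_x^\pi$ and $\mathbb E_x^\pi$ for probability and expectation when $J_0=x\in B^c$. Let $R_n,\beta_n$ be the values of $R,\beta$ at the transition out of $J_n$, and put
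$$D_0:=1,\qquad D_{n+1}:=D_n\beta_n,\qquad Y_n:=\sum_{k<n}D_kR_k,\qquad Y:=\lim_{n\to\infty}Y_n.$$
Thus $D_n>0$ exactly when $J_0,\dots,J_n\in B^c$. A term with a vanishing factor $\beta$ or $D_n$ is always read as zero. If the jump epochs do not accumulate, $Y$ is the discounted reward up to the first passage into $B$. Assumption 3.1 below makes $Y$ square integrable.

Let $V(x,\pi)$ and $\sigma^2(x,\pi)$ be the mean and variance of $Y$. Our problem is to find
$$v(x,m):=\inf\{\sigma^2(x,\pi):\ V(x,\pi)=m\}.\tag{1}$$
A policy with mean $m$ that attains this infimum is called *$(x,m)$-optimal*.

**Remark 2.2.** The value studied in [10] is $\sigma_*^2(x):=\inf_{f\in F_g}\sigma^2(x,f)$, where $F_g:=\{f\in F:V(\cdot,f)=g\}$ is assumed nonempty. Clearly $v(x,g(x))\le\sigma_*^2(x)$.

## 3. MAIN RESULTS

### 3.1. Characterization of the attainable means

The following two assumptions are in force in Subsections 3.1–3.4.

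**Assumption 3.1.** There are constants $M>0$, $0<\rho<1$ and a Borel function $w\ge1$ on $B^c$ such that, on $K$,
$$\mathbb E_{x,a}[R^2]\le M^2w^2(x),\qquad \mathbb E_{x,a}[\beta^2w^2(y)]\le\rho^2w^2(x).$$

**Assumption 3.2.** For each $x\in B^c$, the set $A(x)$ is compact. The functions $r(x,a)$, $\alpha(x,a)$ and $Q(t,S|x,a)$ are continuous in $a$ whenever $t\ge0$ and $S$ is either $E$ or a Borel subset of $B^c$.

**Remark 3.3.** Assumption 3.1 of [10] requires $|r|\le Mw$, $\alpha\ge\alpha_0>0$ and $\mathbb E_{x,a}[\beta w^2(y)]\le\rho^2w^2(x)$. It implies ours, because $|R|\le|r|/\alpha_0$ and $\beta^2\le\beta$. Our Assumption 3.2 consists of parts (i) and (ii) of Assumption 3.7 in [10]. We do not need its part (iii), the continuity of two weighted integrals.

Put $C:=M/(1-\rho)$. Induction and Minkowski's inequality give, in $L^2(\mathbb P_x^\pi)$,
$$\|D_nw(J_n)\|_2\le\rho^nw(x),\qquad \|Y-Y_n\|_2\le\sum_{k\ge n}\|D_kR_k\|_2\le C\rho^nw(x).\tag{2}$$
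In particular, the series for $Y$ converges absolutely almost surely, and $\mathbb E_x^\pi Y^2\le C^2w^2(x)$.

We use the following *selection theorem* [3, Corollary 1]. Let nonempty compact subsets of $A$ be indexed by a Borel space and have a Borel graph. Let a Borel function from this graph to $(-\infty,\infty]$ be lower semicontinuous (l.s.c.) in $a$. Then its minimum over $a$ is attained by a Borel selector, and so is Borel.

The next lemma is a variant of a known property of Schäl's weak-strong topology [18].

**Lemma 3.4.** Fix $x\in B^c$. Let $H(a,\theta,y)$ be a real Borel function that is continuous in $(a,\theta)$ and does not depend on $y$ for $y\in B$.

(a) If $H\ge0$, then $\mathbb E_{x,a}H(a,\theta,y)$ is l.s.c. in $a$.

(b) If $\sup_a\mathbb E_{x,a}H^2(a,\theta,y)<\infty$, then $\mathbb E_{x,a}H(a,\theta,y)$ is continuous in $a$.

*Proof.* (a) Let $a_k\to a$. Divide $[0,j]$ into right-closed intervals of length $2^{-j}$, the first containing $0$. For $\theta$ in such an interval $\Delta$, let $H_j(\theta,y)$ be the infimum of $H(a',s,y)$ over $s\in\Delta$ and $a'\in A(x)$ within distance $1/j$ of $a$. Put $H_j:=0$ for $\theta>j$. By continuity, a countable infimum suffices, so $H_j$ is Borel.

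The function $H_j$ is an increasing limit of nonnegative combinations of indicators of rectangles $\Delta\times S$, with $S\subset B^c$ or $S=B$. The probability of each such rectangle is continuous in the action. Since $H(a_k,\cdot)\ge H_j$ for large $k$,
$$\liminf_k\mathbb E_{x,a_k}H(a_k,\theta,y)\ge\mathbb E_{x,a}H_j(\theta,y).$$
Now $H_j\to H(a,\cdot)$ pointwise, and Fatou's lemma applies.

(b) For $\delta>0$, the functions $\pm H+\delta H^2+1/(4\delta)$ are nonnegative. Hence $\pm\mathbb E_{x,a}H+\delta\,\mathbb E_{x,a}H^2$ are l.s.c., and so are their uniform limits as $\delta\downarrow0$. □

Let $V_+(x):=\sup_\pi V(x,\pi)$, $V_-(x):=\inf_\pi V(x,\pi)$ and $I(x):=[V_-(x),V_+(x)]$.

**Lemma 3.5.** The functions $V_\pm$ are Borel, $|V_\pm|\le Cw$, and
$$V_+(x)=\max_{a\in A(x)}\mathbb E_{x,a}[R+\beta V_+(y)],\qquad V_-(x)=\min_{a\in A(x)}\mathbb E_{x,a}[R+\beta V_-(y)].\tag{3}$$
Let $A_\pm(x)$ be the sets of actions attaining these extrema. Then $V(x,\pi)=V_\pm(x)$ if and only if $A_n\in A_\pm(J_n)$ almost surely on $\{D_n>0\}$ for all $n$. The set of attainable means is $I(x)$.

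*Proof.* We have $\mathbb E_{x,a}[\beta w(y)]\le\rho w(x)$. By Lemma 3.4(b) and the selection theorem, each right-hand side in (3) defines a $\rho$-contraction on the space of Borel functions $u$ with $\sup|u|/w<\infty$. For any such $u$, telescoping and (2) give
$$V(x,\pi)=u(x)+\sum_{n\ge0}\mathbb E_x^\pi\Big[D_n\big(\mathbb E_{J_n,A_n}[R+\beta u(y)]-u(J_n)\big)\Big].\tag{4}$$
Take for $u$ either fixed point. All summands then have the same sign, and they vanish when a selector of the extremum is used. This identifies the fixed points as $V_\pm$ and proves the equivalence. A coin toss between the two selectors attains any mean in $I(x)$. □

### 3.2. Transformation of the variance into a distance to a target

If $V(x,\pi)=m$, then for every $z\in\mathbb R$,
$$\sigma^2(x,\pi)=\mathbb E_x^\pi(Y-z)^2-(z-m)^2.\tag{5}$$
We shall minimize the first term on the right for all $z$ at once. The estimates must be uniform in $z$, because the endpoints of $I(x)$ correspond to $z=\pm\infty$.

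Let $d(x,z)$ be the distance from $z$ to $I(x)$, and let $\|u\|:=\sup_{x,z}|u(x,z)|/w^2(x)$. Denote by $\mathcal C$ the set of Borel functions $u\ge0$ on $B^c\times\mathbb R$ such that
$$u(x,z)-z^2\ \text{ is concave in }z,\qquad \|u-d^2\|<\infty.$$
This set is complete for the metric $\|u-u'\|$. It contains $d^2$, since $d^2(x,z)-z^2=\min_{m\in I(x)}(m^2-2mz)$.

For $u\in\mathcal C$, write the right and left $z$-derivatives of $u(x,z)-z^2$ as $-2\overline\mu^u(x,z)$ and $-2\underline\mu^u(x,z)$. Both are Borel. By concavity, $\overline\mu^u(x,\cdot)$ is nondecreasing and right-continuous, with left limits $\underline\mu^u(x,\cdot)$. Since $u-d^2$ is bounded in $z$,
$$\lim_{z\to\pm\infty}\overline\mu^u(x,z)=V_\pm(x),\qquad\text{so}\qquad V_-\le\underline\mu^u\le\overline\mu^u\le V_+.\tag{6}$$

On $\{\beta>0\}$, put $z':=(z-R)/\beta$. Define
$$Lu(x,z,a):=\mathbb E_{x,a}\big[\beta^2u(y,z')+(z-R)^2\mathbf 1_{\{\beta=0\}}\big],\qquad Tu(x,z):=\min_{a\in A(x)}Lu(x,z,a).$$

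**Lemma 3.6.** Let $u\in\mathcal C$.

(a) $Lu$ is finite, Borel, and l.s.c. in $a$. The function $Lu-z^2$ is concave in $z$, with right derivative $-2\mathbb E_{x,a}[R+\beta\overline\mu^u(y,z')]$. Its left derivative is given by the same formula with $\underline\mu^u$.

(b) $T$ is a monotone contraction of $\mathcal C$ into itself, with modulus $\rho^2$.

(c) There is a Borel minimizer $\overline\varphi^u(x,z)$ of $Lu(x,z,\cdot)$ such that
$$\overline\mu^{Tu}(x,z)=\mathbb E_{x,\overline\varphi^u(x,z)}[R+\beta\overline\mu^u(y,z')].\tag{7}$$
There is also a Borel minimizer $\underline\varphi^u$ satisfying (7) with $\underline\mu$ in place of $\overline\mu$.

*Proof.* (a) Put $W_\pm:=R+\beta V_\pm(y)$. Since $M+\rho C=C$, we have $\mathbb E_{x,a}W_\pm^2\le C^2w^2(x)$. The integrand of $Ld^2$ is the squared distance from $z$ to $[W_-,W_+]$, so $Ld^2$ is finite. Moreover,
$$|Lu-Lu'|\le\rho^2\|u-u'\|\,w^2\qquad(u,u'\in\mathcal C).\tag{8}$$
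Hence the Borel function $Lu$ is finite, and it is l.s.c. in $a$ by Lemma 3.4(a).

The integrand of $Lu-z^2$ equals $\beta^2[u(y,z')-z'^2]+R^2-2Rz$. It is concave in $z$. By (6), its slopes are bounded in absolute value by $2|R|+2C\beta w(y)$. Dominated convergence gives the derivatives.

(b) By (a) and the selection theorem, $Tu$ is Borel and nonnegative, and $Tu-z^2$ is concave. Monotonicity is clear. In view of (8), it suffices to show that
$$d^2\le Td^2\le d^2+2C^2w^2.$$
The distance from $z$ to $[W_-,W_+]$ is $\max\{z-W_+,W_--z,0\}$. By (3), its mean is at least $d(x,z)$, so Jensen's inequality gives the lower bound. For the upper bound, let $V_\pm(x)$ be the endpoint nearer to $z$, and take $a\in A_\pm(x)$. Then
$$Ld^2(x,z,a)\le\mathbb E_{x,a}(z-W_\pm)^2\le(z-V_\pm(x))^2+C^2w^2(x)\le d^2(x,z)+2C^2w^2(x).$$

(c) This is an envelope argument of Danskin's type [4], adapted to l.s.c. functions. Fix $(x,z)$. Put $\phi(s,a):=Lu(x,s,a)-s^2$ and $\Phi(s):=\min_a\phi(s,a)$, and let $p$ be the right derivative of $\Phi$ at $z$. The sets
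$$G(x,z):=\{a\in A(x):\ \phi(z+s,a)\le\Phi(z)+ps\ \text{ for all rational }s>0\}$$
are compact and have a Borel graph.

To see that $G(x,z)$ is nonempty, take $z_k\downarrow z$ with $z_k>z$, and minimizers $a_k$ of $\phi(z_k,\cdot)$. We may assume $a_k\to a$. When $z_k<z+s$, concavity and $\phi(z,a_k)\ge\Phi(z)$ give
$$\phi(z+s,a_k)\le\Phi(z_k)+(z+s-z_k)\frac{\Phi(z_k)-\Phi(z)}{z_k-z}.$$
Letting $k\to\infty$ and using lower semicontinuity, we get $a\in G(x,z)$.

Every $a\in G(x,z)$ satisfies $\Phi(z+s)\le\phi(z+s,a)\le\Phi(z)+ps$ for rational $s>0$. Hence $\phi(z,a)=\Phi(z)$, and $\phi(\cdot,a)$ has right derivative $p$ at $z$. By (a), any Borel selector of $G$ is a minimizer satisfying (7). The argument from the left is symmetric. □

Given an initial target $z$, define the *remaining target* $Z_n:=(z-Y_n)/D_n$ on $\{D_n>0\}$. It is a Borel function of the history, and $Z_{n+1}=(Z_n-R_n)/\beta_n$.

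**Theorem 3.7.** Under Assumptions 3.1 and 3.2, the optimality equation
$$U=TU\tag{9}$$
has a unique solution in $\mathcal C$. For all $x$, $z$ and $\pi$,
$$\mathbb E_x^\pi(Y-z)^2=U(x,z)+\sum_{n\ge0}\mathbb E_x^\pi\Big[D_n^2\big(LU(J_n,Z_n,A_n)-U(J_n,Z_n)\big)\Big].\tag{10}$$
Consequently, $U(x,z)=\min_\pi\mathbb E_x^\pi(Y-z)^2$. The minimum is attained by the deterministic policies
$$\overline\pi^z:\ A_n=\overline\varphi^U(J_n,Z_n),\qquad\qquad \underline\pi^z:\ A_n=\underline\varphi^U(J_n,Z_n),$$
whose means are $\overline\mu^U(x,z)$ and $\underline\mu^U(x,z)$, respectively.

*Proof.* Existence and uniqueness follow from Lemma 3.6(b). For $u\in\mathcal C$, put
$$\Xi_n^u:=D_n^2u(J_n,Z_n)+(z-Y_n)^2\mathbf 1_{\{D_n=0\}}.$$
This sequence is constant once $D_n=0$, and
$$\mathbb E_x^\pi[\Xi_{n+1}^u\mid\mathcal F_n,A_n]=D_n^2Lu(J_n,Z_n,A_n)\quad\text{on }\{D_n>0\}.\tag{11}$$
Furthermore,
$$|\Xi_n^u-\Xi_n^{d^2}|\le\|u-d^2\|D_n^2w^2(J_n),\qquad \Big|\sqrt{\Xi_n^{d^2}}-|z-Y|\Big|\le|Y-Y_n|+CD_nw(J_n).$$
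By (2), $\mathbb E_x^\pi\Xi_n^u\to\mathbb E_x^\pi(Y-z)^2$. Summing the increments of $\mathbb E_x^\pi\Xi_n^U$ gives (10). The summands are nonnegative, and they vanish for $\overline\pi^z$ and $\underline\pi^z$.

By (7), $Y_n+D_n\overline\mu^U(J_n,Z_n)$ is a martingale under $\overline\pi^z$. It converges to $Y$ in $L^2$ by (2) and (6), which gives the mean of $\overline\pi^z$. The same argument applies to $\underline\pi^z$. □

### 3.3. On the existence of optimal policies

We first treat the endpoints of $I(x)$. Put
$$s_\pm(x):=\sup_z\{U(x,z)-(z-V_\pm(x))^2\}.$$

**Lemma 3.8.** The functions $s_\pm$ are Borel, $0\le s_\pm\le C^2w^2$, and
$$s_\pm(x)=\min_{a\in A_\pm(x)}\Big\{\operatorname{Var}_{x,a}\big(R+\beta V_\pm(y)\big)+\mathbb E_{x,a}[\beta^2s_\pm(y)]\Big\}.\tag{12}$$
Moreover, $v(x,V_\pm(x))=s_\pm(x)$. A policy is $(x,V_\pm(x))$-optimal if and only if, for all $n$, the action $A_n$ is a minimizer in (12) at $J_n$ almost surely on $\{D_n>0\}$. Some $f_\pm\in F$ has this property for every $x$.

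*Proof.* We treat the sign $+$. Put
$$e(x,z):=U(x,z)-(z-V_+(x))^2,\qquad e(x,z,a):=LU(x,z,a)-(z-V_+(x))^2.$$
By (3), (6) and Lemma 3.6(a), both are nondecreasing in $z$. Hence $s_+=\lim_{z\to\infty}e(\cdot,z)$ is Borel. It is nonnegative because $e(x,V_+(x))\ge0$. It is at most $C^2w^2$ by (5), applied to a policy with mean $V_+(x)$.

With $W_+$ as in Lemma 3.6,
$$e(x,z,a)=\mathbb E_{x,a}[\beta^2e(y,z')]+\operatorname{Var}_{x,a}W_++(z-\mathbb E_{x,a}W_+)^2-(z-V_+(x))^2.$$
Let $z\to\infty$. By monotone convergence, the limit is the expression in braces in (12) if $a\in A_+(x)$, and is $+\infty$ otherwise. An increasing limit of l.s.c. functions on a compact set is l.s.c., and its minimum is the limit of the minima. Since $e(x,z)=\min_ae(x,z,a)$, this proves (12). The selection theorem gives a Borel minimizer $f_+$.

By Lemma 3.5, $V(x,\pi)=V_+(x)$ exactly when $\pi$ uses actions in $A_+$ almost surely. In that case $Y_n+D_nV_+(J_n)$ is a martingale converging to $Y$ in $L^2$. Orthogonality of its increments, followed by telescoping and (2), gives
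$$\begin{aligned}\sigma^2(x,\pi)&=\sum_n\mathbb E_x^\pi\big[D_n^2\operatorname{Var}_{J_n,A_n}W_+\big]\\&=s_+(x)+\sum_n\mathbb E_x^\pi\Big[D_n^2\big(\operatorname{Var}_{J_n,A_n}W_++\mathbb E_{J_n,A_n}[\beta^2s_+(y)]-s_+(J_n)\big)\Big].\end{aligned}$$
By (12), the last summands are nonnegative, and they all vanish exactly when minimizers are used. □

We can now state the main theorem.

**Theorem 3.9.** Under Assumptions 3.1 and 3.2, the following statements hold for every $x\in B^c$ and $m\in I(x)$.

(a) With $U$ the unique solution of (9) in $\mathcal C$,
$$v(x,m)=\sup_{z\in\mathbb R}\{U(x,z)-(z-m)^2\}.\tag{13}$$
The function $v(x,\cdot)$ is continuous on $I(x)$.

(b) If $V_-(x)<m<V_+(x)$, the supremum is attained at $z^*:=\inf\{z:\overline\mu^U(x,z)\ge m\}$. Take $Z_0=z^*$. A policy with mean $m$ is $(x,m)$-optimal if and only if, for all $n$, the action $A_n$ minimizes $LU(J_n,Z_n,\cdot)$ almost surely on $\{D_n>0\}$.

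(c) An $(x,m)$-optimal policy exists. If $m=V_\pm(x)$, one can take $f_\pm$. Otherwise, one can toss a coin at time $0$ to choose between $\overline\pi^{z^*}$ and $\underline\pi^{z^*}$. For every Borel function $g$ with $V_-\le g\le V_+$, a single policy is $(x,g(x))$-optimal for all $x\in B^c$.

(d) Define
$$u_0(x,z):=\min_\pm\{s_\pm(x)+(z-V_\pm(x))^2\},\qquad u_{n+1}:=Tu_n,$$
and let $v_n$ be given by (13) with $u_n$ in place of $U$. Then
$$0\le v_n(x,m)-v(x,m)\le2C^2\rho^{2n}w^2(x).\tag{14}$$
Some policy has mean exactly $m$ and variance $v_n(x,m)$, tosses at most one coin, and follows $f_+$ or $f_-$ from the $n$th jump on.

*Proof.* (a)–(c) By (5) and Theorem 3.7, the left side of (13) is at least the right side. At the endpoints, Lemma 3.8 gives equality and attainment.

Let $m$ be an interior point. By (6), $z^*$ is finite, and
$$\underline\mu^U(x,z^*)\le m\le\overline\mu^U(x,z^*).$$
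Choose $p\in[0,1]$ with $p\,\overline\mu^U(x,z^*)+(1-p)\underline\mu^U(x,z^*)=m$, taking $p=1$ if the two values coincide. Follow $\overline\pi^{z^*}$ if $\xi\le p$, and $\underline\pi^{z^*}$ otherwise. By Theorem 3.7 and (5), this policy has mean $m$ and variance $U(x,z^*)-(z^*-m)^2$. This proves (13) and attainment. The criterion in (b) now follows from (5) and (10).

The infimum defining $z^*$ can be taken over rational $z$. Hence $z^*$ and $p$ are Borel in $(x,m)$, and the choice $m=g(J_0)$ defines a single policy.

By (13), $v(x,m)+m^2$ is a supremum of affine functions of $m$. It is therefore convex and l.s.c. Being finite on the compact interval $I(x)$, it is continuous there.

(d) The two expressions defining $u_0$ equal $\mathbb E_x^{f_\pm}(Y-z)^2$. Jensen's inequality and the choice of the endpoint nearer to $z$ give
$$d^2\le U\le u_0\le d^2+2C^2w^2.$$
As $u_0-z^2$ is a minimum of two affine functions, $u_0\in\mathcal C$. Lemma 3.6(b) yields $0\le u_n-U\le2C^2\rho^{2n}w^2$, and (14) follows.

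Taking $a=f_\pm(x)$ and using (12), we get $Tu_0\le u_0$. Thus $U\le u_n\le u_0$, so $v_n(x,V_\pm(x))=s_\pm(x)$. This value is attained by $f_\pm$.

For interior $m$, choose $z$ with $\underline\mu^{u_n}(x,z)\le m\le\overline\mu^{u_n}(x,z)$. This $z$ maximizes the concave function in the definition of $v_n(x,m)$. Start with $Z_0=z$, and use the action $\overline\varphi^{u_{n-1-k}}(J_k,Z_k)$ at each epoch $k<n$. At epoch $n$, switch permanently to whichever of $f_\pm$ attains $u_0(J_n,Z_n)$, preferring $f_+$ in a tie. The mean of that stationary policy from $J_n$ is $\overline\mu^{u_0}(J_n,Z_n)$.

By (7) and (11), the resulting policy has mean $\overline\mu^{u_n}(x,z)$ and satisfies $\mathbb E(Y-z)^2=u_n(x,z)$. Using $\underline\varphi$ and preferring $f_-$ gives mean $\underline\mu^{u_n}(x,z)$ and the same value of $\mathbb E(Y-z)^2$. A coin toss between these two policies completes the proof. □

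**Remark 3.10.** (a) Parts (a)–(c) of [10, Theorem 3.9] are a special case. Suppose that $F_g\ne\emptyset$, and replace $A(x)$ by
$$A_g(x):=\{a\in A(x):g(x)=\mathbb E_{x,a}[R+\beta g(y)]\}.$$
These sets are nonempty, have a Borel graph, and are compact by Lemma 3.4(b). By (4) and the Markov property, their selectors form $F_g$, and $V_-=V_+=g$ in the restricted model. Equation (12) is then equation (23) of [10], written for $\sigma_*^2$ instead of $\sigma_*^2+g^2$. Its $w^2$-bounded solution is unique by Assumption 3.1. Thus these conclusions of [10] hold under our weaker hypotheses.

(b) By the continuity in Theorem 3.9(a), the minimum is also attained under the constraint $V(x,\pi)\ge m$, for any $m\le V_+(x)$.

(c) The coin cannot be avoided in general. If the process stops after one step and two actions give different sure rewards, every intermediate mean requires randomization.

(d) The final switch to a mean-extremal stationary policy in Theorem 3.9(d) is modelled on the ultimately stationary policies of [12, 17].

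### 3.4. On the optimality of stationary policies

Let $\gamma$ be a stationary policy, possibly randomized, and let $P$ be the substochastic transition kernel of $(J_n)$ on $B^c$. We call $\gamma$ *irreducible* if there is a probability measure $\psi$ on $B^c$ such that
$$\psi(S)>0\quad\Longrightarrow\quad\sum_{n\ge1}P^n(S|x)>0\ \text{ for all }x\in B^c.$$
This property is preserved when $\psi$ is replaced by a normalization of $\sum_{n\ge0}2^{-n}\psi P^n$. We therefore always choose $\psi$ with $\psi P\ll\psi$. The phrase *almost every transition* refers to the measure $\psi(\mathrm dx)\gamma(\mathrm da|x)Q(\mathrm d\theta,\mathrm dy|x,a)$ restricted to $y\in B^c$.

**Theorem 3.11.** Let Assumptions 3.1 and 3.2 hold. Let $\gamma$ be an irreducible stationary policy, and put $g:=V(\cdot,\gamma)$. Consider the following conditions:

(i) $g=V_+$ holds $\psi$-a.e.;

(ii) $g=V_-$ holds $\psi$-a.e.;

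(iii) some real Borel function $h$ satisfies $h(x)=R+\beta h(y)$ for almost every transition.

If none of them holds, then
$$v(x,g(x))<\sigma^2(x,\gamma)\qquad\text{for every }x\in B^c.$$
If the conditional law of $\theta$ given $(x,a,y)$ is not a point mass for almost every transition, then (iii) holds exactly when there is a constant $c$ with $r(x,a)=c\,\alpha(x,a)$ for almost every transition.

*Proof.* We use the following observation twice.

(∗) If a real Borel function $\omega$ satisfies $\omega(x)\le\omega(y)$ for almost every transition, then $\omega$ is $\psi$-a.e. constant.

Indeed, start the chain from $\psi$. Since $\psi P^n\ll\psi$, the sequence $\omega(J_n)$ is almost surely nondecreasing until $B$ is entered. If both $\{\omega>t\}$ and $\{\omega\le t\}$ had positive $\psi$-measure, the chain would pass from the first set to the second with positive probability. So $\psi(\omega>t)\in\{0,1\}$ for all $t$, which proves (∗).

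Suppose now that (i) and (ii) fail and that $\gamma$ is $(x_0,g(x_0))$-optimal for some $x_0$. We derive (iii).

*Step 1: the mean is interior at every state.* By (3) and the Markov property,
$$V_+(x)-g(x)\ge\mathbb E_x^\gamma\big[D_n(V_+-g)(J_n)\big]\qquad(n\ge1).$$
Since $\psi(V_+>g)>0$, irreducibility gives $V_+>g$ everywhere. Likewise, $V_-<g$ everywhere. By Theorem 3.9(b) and (5), there is a real $z$ with $\mathbb E_{x_0}^\gamma(Y-z)^2=U(x_0,z)$. Take $Z_0=z$.

*Step 2: the remaining target is bounded by a function of the state.* On $\{D_n>0\}$,
$$\mathbb E_{x_0}^\gamma[(Y-z)^2\mid\mathcal F_n]=D_n^2\big[\sigma^2(J_n,\gamma)+(g(J_n)-Z_n)^2\big]\ge\Xi_n^U.$$
On $\{D_n=0\}$, the conditional expectation equals $\Xi_n^U$. By (11), $\mathbb E_{x_0}^\gamma\Xi_n^U\ge U(x_0,z)$, so the displayed inequality is almost surely an equality. Comparing $U$ with the values of $f_\pm$, we obtain on $\{D_n>0\}$, for both signs,
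$$(g(J_n)-Z_n)^2\le U(J_n,Z_n)\le C^2w^2(J_n)+(V_\pm(J_n)-Z_n)^2.$$
The terms $Z_n^2$ cancel. Hence, almost surely on $\{D_n>0\}$,
$$|Z_n|\le b(J_n),\qquad b:=Cw+\frac{C^2w^2}{2\min\{V_+-g,\ g-V_-\}}<\infty.\tag{15}$$

*Step 3: boundedness forces (iii).* This step is in the spirit of the Gottschalk–Hedlund theorem [6]. Disintegrate the finite measure
$$\sum_{n\ge0}2^{-n}\,\mathbb P_{x_0}^\gamma(D_n>0,\ J_n\in\mathrm dx,\ Z_n\in\mathrm ds)=\nu(\mathrm dx)\,\Lambda(\mathrm ds|x).$$
Irreducibility gives $\psi\ll\nu$. By (15), $\Lambda(\cdot|x)$ has compact support for $\nu$-a.e. $x$. Let $\underline h(x)$ and $\overline h(x)$ be the least and greatest points of this support, and set both equal to zero on the exceptional set. These functions are Borel, since they are determined by the masses of rational half-lines.

For every $n$, we have $\underline h(J_{n+1})\le Z_{n+1}\le\overline h(J_{n+1})$ almost surely on $\{D_{n+1}>0\}$. Since $\gamma$ is stationary, the next transition is conditionally independent of $Z_n$ given $J_n$. Also $Z_n=R_n+\beta_nZ_{n+1}$ on this event. By Fubini's theorem and $\psi\ll\nu$, for almost every transition the measure $\Lambda(\cdot|x)$ is therefore carried by $[R+\beta\underline h(y),\,R+\beta\overline h(y)]$. Thus
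$$[\underline h(x),\overline h(x)]\subset[R+\beta\underline h(y),\ R+\beta\overline h(y)].\tag{16}$$

The width $\omega:=\overline h-\underline h$ satisfies $\omega(x)\le\beta\omega(y)\le\omega(y)$. By (∗) and $\psi P\ll\psi$, we get $\omega(x)=\omega(y)$ for almost every transition. The two intervals in (16) then have equal length and so coincide. Hence (iii) holds with $h=\overline h$.

For the last assertion, assume (iii). For almost every $(x,a,y)$, the function
$$t\longmapsto r(x,a)\int_0^te^{-\alpha(x,a)s}\,\mathrm ds+e^{-\alpha(x,a)t}h(y)$$
takes the value $h(x)$ at two different points. Its derivative is $e^{-\alpha(x,a)t}[r(x,a)-\alpha(x,a)h(y)]$. Hence $r(x,a)=\alpha(x,a)h(y)$ and $h(x)=h(y)$. By (∗), $h$ equals a constant $c$ almost everywhere. Conversely, if $r=c\alpha$, then $h\equiv c$ satisfies (iii). □

**Remark 3.12.** The policies $f_\pm$ show why (i) and (ii) must be excepted. For (iii), take one state, $B=\emptyset$, $\theta=\alpha=1$ and $r=a\in\{-1,0,1\}$. The action $0$ has an interior mean and zero variance.

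### 3.5. On the size of the minimal variance

Let $B=\emptyset$, and replace the discount rate $\alpha$ by $\varepsilon\alpha$. A subscript $\varepsilon$ refers to this model.

**Assumption 3.13.** (i) The function $r$ is bounded, and $0<\alpha_0\le\alpha\le\alpha_1<\infty$. There are $\lambda,t_0,p_0>0$ with $\sup_K\mathbb E_{x,a}e^{\lambda\theta}<\infty$ and $Q(t_0,E|x,a)\le1-p_0$ on $K$.

(ii) There are $c\in\mathbb R$ and $\eta>0$, and for each $i\in\{1,-1\}$ a policy $f^{(i)}\in F$ and a bounded Borel function $h^{(i)}$, such that
$$i\,\mathbb E_{x,a}\big[(r-c\alpha)(x,a)\,\theta+h^{(i)}(y)-h^{(i)}(x)\big]\ge\eta\qquad\text{for all }x\in E,\ a=f^{(i)}(x).$$

Part (ii) lets the controller keep the long-run ratio of reward to discount either above or below $c$. It is verified for finite irreducible CTMDPs in Section 5.

**Theorem 3.14.** Let $B=\emptyset$, and let Assumptions 3.2 and 3.13 hold. There are $\kappa,\varepsilon_0>0$ such that, whenever $0<\varepsilon<\varepsilon_0$, $x\in E$ and $|\varepsilon m-c|\le\kappa$,
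$$m\in I_\varepsilon(x)\qquad\text{and}\qquad v_\varepsilon(x,m)\le e^{-\kappa/\varepsilon}.$$

*Proof.* We steer the remaining target towards $c/\varepsilon$ and apply an exponential drift estimate, as in [9]. The letter $N$ denotes constants that do not depend on $\varepsilon$, $x$ or $z$.

Assumption 3.1 holds with $w=1$ and $\rho^2=1-p_0(1-e^{-2\varepsilon\alpha_0t_0})$. So, for $\varepsilon\le1$ and every policy,
$$\sum_k\mathbb E D_k^2\le N/\varepsilon.\tag{17}$$
In particular, $D_k\to0$ and hence $T_k\to\infty$ almost surely.

Fix $b>0$ with $4b\alpha_1\sup_K\mathbb E_{x,a}\theta\le\eta/2$, and let $|\varepsilon z-c|\le b$. Define a continuous path $X$ by
$$X(0)=z-c/\varepsilon,\qquad \dot X=\varepsilon\alpha X-(r-c\alpha),$$
where $r$ and $\alpha$ are evaluated at the current state and action. Then $X(T_n)=Z_n-c/\varepsilon$. Consider the policy $A_n=f^{(i_n)}(J_n)$, where $i_n=1$ if $X(T_n)\ge0$ and $i_n=-1$ otherwise.

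Let $\tau$ be the first time at which $|X|=4b/\varepsilon$. Before $\tau$ we have $|\dot X|\le\ell:=4b\alpha_1+\sup|r-c\alpha|$. Put $H:=\max_i\sup|h^{(i)}|$ and
$$\zeta_n:=4b\alpha_1\Theta_{n+1}-i_n\big[(r-c\alpha)(J_n,A_n)\Theta_{n+1}+h^{(i_n)}(J_{n+1})-h^{(i_n)}(J_n)\big].$$
Then $\mathbb E[\zeta_n|\mathcal F_n]\le-\eta/2$ and $|\zeta_n|\le\ell\Theta_{n+1}+2H$. By the inequality $e^s\le1+s+s^2e^{|s|}$, there is $\lambda_1\in(0,\lambda/(2\ell)]$, independent of $\varepsilon$, with $\mathbb E[e^{\lambda_1\zeta_n}|\mathcal F_n]\le1$. Define
$$G_k:=\{\ell\Theta_{k+1}\ge b/\varepsilon\}\cup\Big\{\sup_{n\ge k}(\zeta_k+\dots+\zeta_n)\ge b/\varepsilon\Big\}.$$
Markov's inequality and the maximal inequality for nonnegative supermartingales give
$$\mathbb P(G_k|\mathcal F_k)\le Ne^{-\lambda_1b/\varepsilon}.\tag{18}$$

Assume $2H\varepsilon\le b$. We claim that if $T_n<\tau\le T_{n+1}$, then one of $G_0,\dots,G_n$ occurs. Suppose not, and let $i$ be the sign of $X(\tau)$. Up to time $\tau$, the path moves by less than $b/\varepsilon$ during each sojourn. Hence $iX(T_n)>3b/\varepsilon$ and $i_n=i$.

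Let $k$ be the least index with $i_k=\dots=i_n$. Either $k=0$ or $iX(T_{k-1})\le0$, so in both cases $iX(T_k)\le b/\varepsilon$. Integrating $i\dot X\le4b\alpha_1-i(r-c\alpha)$ over $[T_k,T_n]$ gives
$$iX(T_n)\le iX(T_k)+\sum_{j=k}^{n-1}\zeta_j+2H\le3b/\varepsilon.$$
This contradiction proves the claim.

Whenever $T_k<\tau$, we have
$$|Y-z|\le|Y-Y_k|+D_k|Z_k|\le ND_k/\varepsilon.$$
On $\{\tau=\infty\}$ this holds for every $k$, so $Y=z$ there. Together with the claim, this yields $(Y-z)^2\le N\varepsilon^{-2}\sum_kD_k^2\mathbf 1_{G_k}$. By (17) and (18),
$$U_\varepsilon(x,z)\le\delta_\varepsilon:=N\varepsilon^{-3}e^{-\lambda_1b/\varepsilon}\qquad\text{whenever }|\varepsilon z-c|\le b.\tag{19}$$

Finally, let $|\varepsilon m-c|\le b/2$, with $\varepsilon\le b/2$ so small that $\delta_\varepsilon<1$. Then (19) holds for $z\in[m-1,m+1]$. Since $d_\varepsilon^2\le U_\varepsilon<1$ at $z=m\pm1$, we have $m\in I_\varepsilon(x)$.

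The concave function $U_\varepsilon(x,z)-(z-m)^2$ is nonnegative at $z=m$ and negative at $z=m\pm1$. Its supremum is therefore attained in $[m-1,m+1]$, and (13) gives $v_\varepsilon(x,m)\le\delta_\varepsilon$. Take $\kappa:=\min\{b,\lambda_1b\}/2$ and $\varepsilon_0$ small enough. □

## 4. EXAMPLES

The first example applies Theorem 3.11 to a Borel model with unbounded rewards. The second shows that the order in Theorem 3.14 is sharp.

**Example 4.1.** This is Example 4.3 of [10]. Let $E=\mathbb R$, $B=(1,\infty)$ and $A(x)=[-|x|,|x|]$. The sojourn time is exponential with mean $1$. Independently of it, the next state is normal with mean $|x|-|a|$ and variance $1$. With $\phi$ the standard normal density, put
$$\alpha(x,a)=9+\frac{a-1}{|x|+1},\qquad r(x,a)=(x^2-1)(1+\alpha(x,a))+\phi(1),\qquad g(x)=x^2-1.$$

**Proposition 4.2.** In Example 4.1, some policy has mean $g(x)$ and variance strictly below $\sigma_*^2(x)$ at every $x\in B^c$.

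*Proof.* Assumption 3.2 is clear. Assumption 3.1 holds with $w=x^2+1$, because $8\le\alpha\le10$ and $\mathbb E_{x,a}w^2(y)\le6w^2(x)$. A direct calculation gives
$$\mathbb E_{x,a}[R+\beta g(y)]-g(x)=\frac{k(|x|-|a|)}{1+\alpha(x,a)},\qquad k(s):=\phi(1)+\int_{-\infty}^1(y^2-1)\phi(y-s)\,\mathrm dy.$$
Here $k(0)=0$, so $F_g\ne\emptyset$ and $V_-\le g\le V_+$. Also $k'(0)=-2\phi(1)<0$, and $k(s)\to\phi(1)>0$ as $s\to\infty$. For all sufficiently negative $x$, the displayed difference thus takes both signs as $a$ varies. By (3), $V_-(x)<g(x)<V_+(x)$ for these $x$.

By Remark 3.10(a), some $f^*\in F_g$ attains $\sigma_*^2$. It is irreducible, with $\psi$ equivalent to Lebesgue measure on $B^c$, so (i) and (ii) of Theorem 3.11 fail. Condition (iii) fails because $r/\alpha\to\infty$ as $x\to-\infty$. Now apply Theorems 3.11 and 3.9(c). □

**Example 4.3.** Let $E=\{-1,1\}$, $B=\emptyset$, $A(x)=\{-\tfrac12,0,\tfrac12\}$ and $r(x,a)=x+a$. The discount rate is $\varepsilon$. The sojourn time is exponential with mean $1$, and the next state is independent of it and uniform on $E$. Put $g(x)=x/(1+\varepsilon)$.

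**Proposition 4.4.** In Example 4.3, there is $\kappa>0$ such that, for all small $\varepsilon$ and both states,
$$\sigma_*^2(x)=\frac1{\varepsilon(1+\varepsilon)^2},\qquad 8^{-1/\varepsilon}\le v_\varepsilon(x,g(x))\le e^{-\kappa/\varepsilon}.$$

*Proof.* We have $\mathbb E_{x,a}[R+\beta g(y)]=(x+a)/(1+\varepsilon)$, so $F_g$ contains only the policy $a\equiv0$. The continuous-time state process satisfies $\mathbb E[x(s)x(t)]=e^{-|t-s|}$. For this policy, therefore, $\mathbb EY^2=1/(\varepsilon(1+\varepsilon))$. Subtracting $g^2(x)$ gives the first formula.

Assumption 3.13 holds with $\alpha=1$, $c=0$, $f^{(i)}\equiv i/2$, $h^{(i)}(x)=x$ and $\eta=1/2$. Since $\varepsilon g(x)\to0$, Theorem 3.14 gives the upper bound.

With probability $8^{-1/\varepsilon}$, the first sojourn exceeds $\varepsilon^{-1}\ln8$. On this event, every policy satisfies
$$\varepsilon xY\ge\tfrac12\cdot\tfrac78-\tfrac32\cdot\tfrac18=\tfrac14.$$
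For $\varepsilon\le1/8$ this implies $|Y-g(x)|\ge1$, which gives the lower bound. □

## 5. REDUCTION TO DTMDPS AND CTMDPS

**Case 1. DTMDPs.** Let $\theta\equiv1$, and let $p(\mathrm dy|x,a)$ be the law of the next state. Put $\tilde\alpha:=e^{-\alpha}$ and $\tilde r:=r\int_0^1e^{-\alpha s}\,\mathrm ds$. With both evaluated at $(x,a)$, equation (9) reads
$$U(x,z)=\min_{a\in A(x)}\Big\{(z-\tilde r)^2p(B|x,a)+\tilde\alpha^2\int_{B^c}U\Big(y,\frac{z-\tilde r}{\tilde\alpha}\Big)\,p(\mathrm dy|x,a)\Big\}.$$
The next result covers the finite ergodic setting of [21].

**Corollary 5.1.** Let $E$ and $A$ be finite, $B=\emptyset$ and $\tilde\alpha<1$. Let $\gamma$ be a stationary policy under which all states communicate, and put $g:=V(\cdot,\gamma)$. Suppose that $g\ne V_+$, $g\ne V_-$ and $\sigma^2(\cdot,\gamma)\not\equiv0$. Then some policy has mean $g(x)$ and variance strictly below $\sigma^2(x,\gamma)$ at every state $x$.

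*Proof.* Assumptions 3.1 and 3.2 hold with $w=1$, and we may take $\psi$ uniform. Iterating (iii) of Theorem 3.11 would give $Y=h(J_0)$ almost surely, hence zero variance at every state. So (i)–(iii) all fail, and Theorems 3.11 and 3.9(c) apply. □

**Case 2. CTMDPs.** Let $\theta$ be exponential with rate $q(x,a)\in(0,\infty)$ and independent of $y$. This is a CTMDP in which actions are revised only at jump epochs.

**Corollary 5.2.** Let $E$ and $A$ be finite and $\alpha>0$. Suppose that, for every $f\in F$, all states of $B^c$ communicate within $B^c$ and the function $(r/\alpha)(x,f(x))$ is not constant on $B^c$.

(a) Let $F_g\ne\emptyset$. If $g=V_+$ or $g=V_-$, then $v(x,g(x))=\sigma_*^2(x)$ for all $x\in B^c$. Otherwise, $v(x,g(x))<\sigma_*^2(x)$ for all $x\in B^c$.

(b) Let $B=\emptyset$, and let $c_f$ be the ratio of the long-run time averages of $r$ and $\alpha$ under $f\in F$. If $\min_{f'}c_{f'}<c_f<\max_{f'}c_{f'}$, then there is $\kappa>0$ such that, for all $x$ and all small $\varepsilon$,
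$$\sigma_\varepsilon^2(x,f)\ge\kappa/\varepsilon,\qquad v_\varepsilon\big(x,V_\varepsilon(x,f)\big)\le e^{-\kappa/\varepsilon}.$$

*Proof.* Assumptions 3.1 and 3.2 hold with $w=1$.

(a) The first statement is Lemma 3.8. For the second, apply Theorem 3.11, with $\psi$ uniform, to a policy in $F_g$ attaining $\sigma_*^2$.

(b) Assumption 3.13(i) is clear. Put $c=c_f$, and choose $f^{(i)}$ with $i(c_{f^{(i)}}-c)>0$. The stationary mean of $(r-c\alpha)/q$ for the jump chain of $f^{(i)}$ has sign $i$. A solution $h^{(i)}$ of the Poisson equation for this finite irreducible chain then satisfies Assumption 3.13(ii).

Take the integral of $\alpha$ along the path as a new clock. In this clock, the time average of $r/\alpha$ under $f$ tends almost surely to $c$. The Abelian theorem and bounded convergence give $\varepsilon V_\varepsilon(y,f)\to c$ for all $y$. Theorem 3.14 now yields the bound on $v_\varepsilon$.

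Orthogonality of martingale increments, as in Lemma 3.8, gives
$$\sigma_\varepsilon^2(x,f)=\sum_n\mathbb E_x^f\Big[D_n^2\operatorname{Var}_{J_n,A_n}\big(R+\beta V_\varepsilon(y,f)\big)\Big].$$
Choose a state $x_1$ at which $r\ne c\alpha$ under $f$. At this state,
$$R+\beta V_\varepsilon(y,f)=\frac r{\varepsilon\alpha}+e^{-\varepsilon\alpha\theta}\Big(V_\varepsilon(y,f)-\frac r{\varepsilon\alpha}\Big).$$
Its conditional variance given $y$ tends to $(r-c\alpha)^2/q^2>0$. By the renewal theorem, the expected number of visits to $x_1$ before time $1/\varepsilon$ is at least a positive constant times $1/\varepsilon$. At each of these visits, $D_n^2\ge e^{-2\max\alpha}$. The lower bound follows after decreasing $\kappa$ if necessary. □

## 6. CONCLUDING REMARKS

Under hypotheses weaker than those of [10], the FPMV problem has been solved over all policies and for every attainable mean. Stationary policies solve it at the two extreme means. At other means, an irreducible stationary policy can be optimal only in the exceptional cases of Theorem 3.11, and its variance can exceed the minimum by an exponentially large factor. We have not determined the best exponent in Theorem 3.14. Nor have we extended the policy improvement algorithm of [10]; the iteration in Theorem 3.9(d) takes its place.
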